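\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Repair}{\mathsf{Repair}}
\newcommand{\Split}{\mathsf{Split}}
\newcommand{\Prune}{\mathsf{Prune}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eig}{eig}
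\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}

\title{Learning arbitrary overcomplete dictionaries in fixed polynomial time by list-decoding $4$-tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a spectral algorithm that learns any dictionary $A\in\R^{d\times n}$ with unit columns and $\|A\|^2\le\sigma=O(1)$, from samples whose coefficients have constant relative sparsity and unknown correlations. The columns need not be incoherent, separated or generic.

For any constant error $\eta$, the algorithm recovers every column from $\tO(d^2)$ samples in time $\tO(d^{2+\omega})$, where $\omega$ is the matrix multiplication exponent. The previous algorithms for such dictionaries use the sum-of-squares hierarchy, and their time and sample bounds are $d^{O(\log\sigma/\eta^2)}$. Our exponents depend on neither $\sigma$ nor $\eta$, and our dependence on $1/\eta$ is polynomial.

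Fourth moments do not determine these dictionaries. Our main technical result is that they can be list-decoded: given $\sum_i a_i^{\otimes4}$ up to an error of small constant spectral norm, we find $O(d)$ subspaces of constant dimension such that every $a_i$ is close to one of them.
\end{abstract}

\tableofcontents

\section{Introduction}

Consider a tensor
\begin{equation}\label{eq:T}
 T=\sum_{i=1}^n a_i^{\otimes 4}+E,
\end{equation}
where $a_1,\dots,a_n\in\R^d$ are unknown unit vectors and $E$ is an adversarial error. The task is to learn as much as possible about the $a_i$. We measure $E$ by its spectral norm as a $d^2\times d^2$ matrix. Errors of constant norm are of particular interest, because they arise from correlations in a latent variable model and persist with any number of samples.

The sum-of-squares (SOS) method tolerates such errors in great generality \cite{BKS15,MSS16}, at the price of large semidefinite programs. Schramm and Steurer \cite{SS17} showed that when the $a_i$ are orthonormal, a few eigenvalue truncations and reshapings are enough. They asked whether this approach extends to the overcomplete case $n>d$. Hopkins, Schramm and Shi \cite{HSS19} gave such an extension, which recovers most of the components provided that they satisfy an algebraic non-degeneracy condition.

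The most general guarantees of SOS need no condition of this kind. They assume only that
\begin{equation}\label{eq:frame}
 \sum_{i=1}^n a_ia_i^\top\preceq\sigma\cdot\Id .
\end{equation}
We call unit vectors satisfying \eqref{eq:frame} a \emph{$\sigma$-frame}. Any union of $\sigma$ orthonormal bases is an example, however the bases are positioned relative to each other.

A $\sigma$-frame is not determined by its $4$-tensor. Three lines at $60^\circ$ in a plane have the same $4$-tensor as any rotation of them, and we can put such a triple in each of $d/2$ orthogonal planes. For this reason the SOS algorithms use tensors of order $k=O(\log\sigma/\eta^2)$ to reach error $\eta$. Merely writing down such a tensor takes time $d^k$, so a faster implementation of these algorithms would still have an exponent that grows with $\sigma$ and $1/\eta$.

We show that high-order tensors can be avoided. All the ambiguity in \eqref{eq:T} is confined to $O(d)$ subspaces of constant dimension, as in the example, and a fast spectral algorithm finds them. In the application to dictionary learning, what remains is a clustering problem in constant dimension.

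\paragraph{Dictionary learning.}
Here we observe independent samples $y=Ax$, where $x\in\R^n$ is a hidden sparse vector, and we want the columns $a_1,\dots,a_n$ of $A$ \cite{OF97}. We use the model of \cite{BKS15}, in the fourth-order form studied in \cite{SS17}. The distribution of $x$ is \emph{$\tau$-nice} if
\[
 \E x_i^4=1\ \text{ for all } i,\qquad \E x_i^2x_j^2\le\tau\ \text{ for all } i\ne j,
\]
and every monomial of degree four that is not a square has mean zero. For instance, draw a support in which each index appears with probability $p$ and each pair with probability at most $\tau p$, and fill it with independent random signs scaled by $p^{-1/4}$. A constant $\tau$ allows supports of size $\Omega(n)$ with complicated dependencies.

Most provable algorithms restrict the dictionary. Some require it to be invertible \cite{SWW12,SQW17}. Others require incoherence and sparsity at most about $\sqrt d$ \cite{AGM14,AAJ14,AGMM15}. Novikov and White \cite{NW22} reach almost linear sparsity for random-like dictionaries and uniformly random supports. For $\tau$-nice coefficients, \cite{SS17} recovers $0.99n$ columns of an orthonormal dictionary from $\tO(n^3)$ samples in time $\tO(n^3d^4)$, and suggests that $\tO(n^2)$ samples should suffice.

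For general $\sigma$-frames at constant relative sparsity, the best result we know of is due to Ma, Shi and Steurer \cite[Theorem 1.7]{MSS16}, improving on the quasi-polynomial algorithm of \cite{BKS15}. With $k=O(\log\sigma/\eta^2)$, it assumes niceness of the $k$-th moments with $\tau\le k^{-O(k)}$, and uses $d^{O(k)}$ time and samples. As is stressed in \cite{NW22}, this bound is superpolynomial as soon as the error tends to zero.

\subsection{Results}

Throughout, $\sigma\ge2$ and $0<\eta<1$ are given to the algorithm, and $C$ is a sufficiently large absolute constant. We write $\omega$ for any exponent such that $d\times d$ matrices can be multiplied in time $O(d^\omega)$. Thus $\omega=3$ for the elementary algorithm, and one may take $\omega<2.38$.

\paragraph{Tensor decomposition.}
Our first theorem list-decodes the components of \eqref{eq:T}.

\begin{theorem}[List-decoding overcomplete $4$-tensors]\label{thm:tensor}
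There is a randomized spectral algorithm with the following guarantee. Let $T=\sum_i a_i^{\otimes4}+E$, where $a_1,\dots,a_n$ is a $\sigma$-frame and $\|E\|\le(\eta/\sigma)^C$. With high probability, the algorithm outputs at most $\sigma^Cd$ subspaces, each of dimension at most $(\sigma/\eta)^C$, such that every $a_i$ is within distance $\eta$ of one of them. The running time is
\[
 \sigma^C\cdot\tO(d^{2+\omega})+\exp(\sigma^C)\cdot\tO(d^4).
\]
\end{theorem}

For constant $\sigma$ and $\eta$, nets of these subspaces form a list of $O(d)$ vectors that approximates every component. The list can be cut down to the components themselves if their inner products are below a small constant. Say that two sets of unit vectors are \emph{$\eta$-close} if every vector in either set is within distance $\eta$ of a vector in the other, up to sign.

\begin{corollary}\label{cor:unique}
Let $\sigma$ and $\eta$ be constants. If in addition $|\ip{a_i,a_j}|\le\eta^2/\sigma$ for $i\neq j$, then a set that is $7\eta$-close to $\{a_1,\dots,a_n\}$ can be computed in time $\tO(d^{2+\omega})$.
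\end{corollary}

\paragraph{Dictionary learning.}
When we have samples, no assumption on the inner products is needed. This is our main result.

\begin{theorem}[Learning arbitrary overcomplete dictionaries]\label{thm:dict}
Let the columns of $A\in\R^{d\times n}$ be a $\sigma$-frame. Let $x$ be $\tau$-nice with $\tau\le(\eta/\sigma)^C$, and suppose that $\|x\|^2\le R$ almost surely. There is a randomized algorithm that takes
\[
 m=\big\lceil(\sigma/\eta)^C R^2\log d\big\rceil
\]
samples $y=Ax$ and, with high probability, outputs a set of at most $n$ unit vectors that is $\eta$-close to the set of columns of $A$. The running time is
\[
 (\sigma/\eta)^C\cdot\tO(d^{2+\omega}+md^\omega)+\exp(\sigma^C)\cdot\tO(d^4).
\]
\end{theorem}

If the entries of $x$ are bounded, as in the example above with constant $p$, then $R=O(n)$. Since $n\le\sigma d$, for constant $\sigma$ and $\eta$ we obtain the following comparison.

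\begin{center}
\begin{tabular}{lllll}
\hline
 & dictionary & columns found & samples & time\\
\hline
\cite{MSS16} & any $\sigma$-frame & all & $d^{O(\log\sigma/\eta^2)}$ & $d^{O(\log\sigma/\eta^2)}$\\
\cite{SS17} & orthonormal, $n=d$ & $0.99n$ & $\tO(d^3)$ & $\tO(d^7)$\\
Theorem \ref{thm:dict} & any $\sigma$-frame & all & $\tO(d^2)$ & $\tO(d^{2+\omega})$\\
\hline
\end{tabular}
\end{center}

Niceness of order $4$ and of order $k$ are formally incomparable, but both hold for random signs on a correlated support. For such distributions, Theorem \ref{thm:dict} also improves the admissible $\tau$ from exponentially small in $1/\eta$ to polynomially small. In particular, for constant $\sigma$ and $\tau=d^{-\Omega(1)}$, it reaches error $d^{-\Omega(1)}$ in polynomial time.

We have not optimized $C$, and the value given by our proof is large. The factor $\exp(\sigma^C)$ arises in a single step (Lemma \ref{lem:split}). We do not know whether it can be replaced by a polynomial in $\sigma$.

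\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix or linear map. Spaces of matrices carry the Frobenius norm $\|\cdot\|_F$, and $s_j(M)$ is the $j$-th largest singular value of $M$. We regard a $4$-tensor as a linear map on $d\times d$ matrices, so that $a^{\otimes4}$ sends $X$ to $(a^\top Xa)\,aa^\top$.

A subspace and the orthogonal projector onto it are denoted by the same letter. For a symmetric matrix $M$, let $\eig_{>t}(M)$ be the span of its eigenvectors with eigenvalue greater than $t$. If $M\succeq0$, this space has dimension at most $\tr(M)/t$. A subspace $U$ \emph{holds} a unit vector $a$ if $\|U^\perp a\|\le1/10$. The \emph{total dimension} of a list of subspaces is the sum of their dimensions. Zero subspaces are always discarded from lists.

We count arithmetic operations on real numbers, and charge $O(N^3)$ for an $N\times N$ eigendecomposition. The notation $\tO$ hides a fixed power of the logarithm of the input size. ``With high probability'' means with probability $1-(\sigma d)^{-c}$ for any desired constant $c$.

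Both of our problems reduce to one kind of input. For matrices $G_1,\dots,G_r$ and $z\in\R^r$, write $G(z)=\sum_s z_sG_s$.

\begin{definition}\label{def:sketch}
Symmetric matrices $G_1,\dots,G_r$ form an \emph{$\eps$-sketch} of $a_1,\dots,a_n$ if
\[
 G(z)=G^\circ(z)+D(z),\qquad G^\circ(z)=\sum_{j=1}^n\ip{\gamma_j,z}\,a_ja_j^\top,
\]
where $\|D(z)\|_F\le\eps\|z\|$ for all $z$, and the vectors $\gamma_j\in\R^r$ satisfy $|\ip{\gamma_i,\gamma_j}-\delta_{ij}|\le\eps$ for all $i,j$. The sketch is \emph{compact} if at most $\sigma d$ of the $G_s$ are nonzero.
\end{definition}

The algorithms see only the nonzero $G_s$. An orthogonal change of the variable $z$ turns an $\eps$-sketch into an $\eps$-sketch. Note that the Gram matrix of the $\gamma_j$ is close to the identity only entrywise. Its rank may be as small as $O(\eps^{-2}\log n)$.

\begin{fact}\label{fact:basic}
Let $G$ be an $\eps$-sketch of a $\sigma$-frame with $\eps\le1/2$, and let $z_i=\gamma_i/\|\gamma_i\|$. Then
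\[
 \sum_s(G_s^\circ)^2\preceq2\sigma^2\,\Id
 \qquad\text{and}\qquad
 \|G(z_i)-a_ia_i^\top\|\le3\sigma\eps .
\]
\end{fact}
\begin{proof}
Let $A$ have columns $a_j$, so that $\|A\|^2\le\sigma$. Write $G^\circ_s=A\Delta_sA^\top$ with $\Delta_s$ diagonal. Then $(G_s^\circ)^2\preceq\sigma A\Delta_s^2A^\top$, and $\sum_s\Delta_s^2$ has diagonal entries $\|\gamma_j\|^2\le2$. This gives the first claim. For the second, $G^\circ(z_i)-a_ia_i^\top=A\Delta A^\top$ for a diagonal $\Delta$ with entries of absolute value at most $2\eps$.
\end{proof}

\section{Techniques}

In this overview $\sigma$ is a constant, and $\eps$ is a small constant depending on it.

\paragraph{The cost of one random contraction.}
The algorithms of \cite{MSS16,SS17} take the top eigenvector of a Gaussian contraction such as $G(g)$. They succeed when the coefficient $\ip{\gamma_i,g}$ exceeds the norm of the other terms. For a $\sigma$-frame that norm can be of order $\sqrt{\sigma\log d}$, so the success probability for a given component can be $d^{-\Omega(\sigma)}$. This again puts $\sigma$ in the exponent.

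\paragraph{Basic idea.}
We ask much less of each contraction. With constant probability, the coefficient of $a_i$ is a large constant. In that case $a_i$ is correlated with the top $1/L$ fraction of the eigenvectors, for a large constant $L$. So $O(\log d)$ contractions \emph{split} the space into subspaces of dimension $d/L$, such that every component is correlated with one of them.

Recursing on these subspaces raises two difficulties. The correlation decays at every level. Also, the total dimension grows by a factor $L^{\poly(\sigma)}$ at every level, which would bring back the running time $d^{\poly(\sigma)}$. We \emph{repair} the subspaces to solve the first problem, and \emph{prune} the list to solve the second. Alternating refinement with pruning against a global budget is familiar from the Goldreich--Levin algorithm \cite{GL89}. Here, however, the subspaces overlap, and their projectors do not commute.

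\paragraph{Repairing a subspace.}
Suppose that $\|Qa_i\|\ge c$. Since $G(z_i)\approx a_ia_i^\top$, the Cauchy--Schwarz inequality shows that $\sum_sG_sQG_s$ dominates $vv^\top$ for some $v\approx\|Qa_i\|\,a_i$. This is a sum of positive semidefinite terms, so the error cannot cancel any one component.

Before forming the sum, we truncate the small singular values of $z\mapsto G(z)Q$. This is the spectral-to-Frobenius step of \cite{SS17}, applied separately for each $Q$. It bounds the trace of the sum by $O(\dim Q)$. A top eigenspace of dimension $O(\dim Q)$ therefore nearly contains $a_i$.

\paragraph{Pruning the list.}
For orthonormal components, one would remove duplicates by projecting away each subspace once it has been recorded. For a frame this fails, because a small fraction of the components may already span $\R^d$. We therefore deflate in the space of matrices.

We compute $O(d)$ orthonormal \emph{witness} matrices $W_s$ whose span has constant correlation with each $a_ia_i^\top$. A subspace $P$ is accepted only if $\sum_s\|PW_sP\|_F^2=\Omega(\dim P)$, and we then replace $W_s$ by $W_s-PW_sP$. The accepted subspaces thus have total dimension $O(d)$. If $P$ fails the test, the witnesses let us replace it by a much smaller subspace, which we repair and test again.

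The effect of accepting $P_1,P_2,\dots$ on a component $a$ is governed by
\[
 \sum_\ell\|P_\ell a\|^4\le\Big(\max_\ell\|P_\ell a\|^2\Big)\cdot a^\top\Big(\sum_\ell P_\ell\Big)a .
\]
The matrix $\sum_\ell P_\ell$ has trace $O(d)$. So, away from an exceptional subspace of small dimension, a component loses its witnesses only if some accepted subspace is already correlated with it. We recurse on the exceptional subspace.

None of the constants in this argument depends on the length of the list. We can therefore choose $L$ last, large enough to outweigh all of them.

\paragraph{Dictionary learning.}
The rescaled outer products $y_sy_s^\top/\sqrt m$ are themselves a sketch, in which $\gamma_j$ records the values of $x_j^2$ across the samples. Only the off-diagonal part of $xx^\top$ goes into the error term. For this reason we need fewer samples than it takes to estimate the fourth moment in spectral norm.

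Finally, we project the samples onto a subspace of constant dimension. Niceness implies that almost all of the fourth moment of the projection comes from samples in which one column dominates. These samples point along the projected columns, and clustering their directions resolves what the moments leave ambiguous. Reweighted covariances and sample-based tests of candidate columns have been used before, for incoherent or restricted-isometry dictionaries \cite{AGMM15,AV18,NW22}.

\section{List-decoding overcomplete $4$-tensors}\label{sec:tensor}

We first turn the input tensor into a sketch.

\begin{lemma}\label{lem:pre}
Let $T=S+E$, where $S=\sum_ia_i^{\otimes4}$ for a $\sigma$-frame and $\|E\|\le\delta$. In time $\sigma^{O(1)}\tO(d^{2+\omega})$ we can compute, with high probability, a compact $\sqrt{6\delta}$-sketch $G$ such that $\|\sum_sG_s\otimes G_s-S\|\le6\delta$. Here $G_s\otimes G_s$ is the map $X\mapsto\ip{G_s,X}G_s$.
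\end{lemma}
\begin{proof}
Let $\mathbb S$ be the space of symmetric matrices. Compress $T$ to $\mathbb S$ and take its self-adjoint part. This does not increase $\|E\|$. Since $S$ has rank at most $\sigma d$, Fact \ref{fact:lowrank} gives a projector $\Pi$ of rank at most $\sigma d$ with $\|\Pi^\perp T\|\le2\delta$. Let $M$ be the positive part of $\Pi T\Pi$. We have $\|\Pi T\Pi-T\|\le4\delta$ and $\Pi T\Pi\succeq-\delta\,\Id$, so $\|M-S\|\le6\delta$. By \cite[Theorem X.1.1]{Bha97},
\[
 \|M^{1/2}-S^{1/2}\|\le\|M-S\|^{1/2}\le\sqrt{6\delta}.
\]
The map $e_j\mapsto a_ja_j^\top$ has a polar decomposition $S^{1/2}O$, where $O:\R^n\to\mathbb S$ is a partial isometry onto the range of $S$. The vectors $\gamma_j=(Oe_j,\,e_j-O^\top Oe_j)\in\mathbb S\oplus\R^n$ are orthonormal, and $\sum_j\ip{\gamma_j,(X,x)}\,a_ja_j^\top=S^{1/2}X$. Hence $G(X,x)=M^{1/2}X$ is a $\sqrt{6\delta}$-sketch. It is compact when written in an eigenbasis of $M$.
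\end{proof}

For the rest of this section, $G$ is a compact $\eps$-sketch of a $\sigma$-frame, and $\eps\le\sigma^{-C_0}$ for a sufficiently large absolute constant $C_0$. The main algorithm uses a number $B=\sigma^{O(1)}$ that is fixed in \eqref{eq:params}.

\begin{algorithm}[List-decoding]\label{alg:main}
\emph{Input:} a compact $\eps$-sketch.
\begin{enumerate}
\item Set $\cP=\{\R^d\}$.
\item Repeat $\lceil\log_4d\rceil$ times: replace $\cP$ by $\Prune\big(\bigcup_{U\in\cP}\Split(U,4B)\big)$.
\end{enumerate}
\emph{Output:} the list $\cP$.
\end{algorithm}

\begin{theorem}\label{thm:core}
With high probability, Algorithm \ref{alg:main} outputs subspaces of dimension at most $2B$ and total dimension at most $Bd$, such that every $a_i$ is held by one of them. It runs in time $\sigma^{O(1)}\tO(d^{2+\omega})+\exp(\sigma^{O(1)})\tO(d^4)$.
\end{theorem}

The two subroutines have the following guarantees, which we prove in Sections \ref{sec:split} and \ref{sec:prune}.

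\begin{lemma}[Splitting]\label{lem:split}
Let $\dim U=k$ and $L\ge1$. The procedure $\Split(U,L)$ outputs subspaces of dimension at most $k/L+1$. With high probability, every $a_i$ held by $U$ satisfies $\|Pa_i\|\ge1/2$ for some output $P$. With $J=(4L)^{\sigma^{O(1)}}$, the total dimension of the output is $J\cdot\tO(k)$ and the running time is $J\cdot\tO(d^3k)$.
\end{lemma}

\begin{lemma}[Pruning]\label{lem:prune}
Let $\cP$ be any list of subspaces of dimension at most $h$. The procedure $\Prune(\cP)$ outputs subspaces of dimension at most $Bh$ and total dimension at most $Bd$. With high probability, every $a_i$ with $\max_{P\in\cP}\|Pa_i\|\ge1/2$ is held by an output subspace. The running time is $\sigma^{O(1)}\tO\big(d^{2+\omega}+d^3\sum_{P\in\cP}\dim P\big)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:core}]
By the two lemmas and induction, after each round the total dimension is at most $Bd$ and every component is held by a member of $\cP$. A bound $h$ on the individual dimensions improves to $B(h/(4B)+1)=h/4+B$ in each round. Starting from $h=d$, we end with $h\le1+4B/3\le2B$.

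In each round, splitting takes time $\exp(\sigma^{O(1)})\tO(d^4)$ and produces total dimension $\exp(\sigma^{O(1)})\tO(d)$. The running time now follows from Lemma \ref{lem:prune}.
\end{proof}

\subsection{Truncation and repair}

Let $P,Q$ be subspaces, and consider the linear map $z\mapsto PG(z)Q$. Let $\Pi$ be the span of its right singular vectors with singular value greater than $2\eps$, and define
\[
 G^{P,Q}(z)=P\,G(\Pi z)\,Q .
\]
Working in a basis of $Q$, this family can be computed in time $O(\sigma^3d^3\dim Q)$.

\begin{lemma}\label{lem:trunc}
The truncated family satisfies:
\begin{enumerate}
\item[(a)] $\|G^{P,Q}(z)-PG^\circ(z)Q\|_F\le3\eps\|z\|$ for all $z$;
\item[(b)] $\|G^{P,Q}(z_i)-Pa_ia_i^\top Q\|\le5\sigma\eps$ for all $i$;
\item[(c)] $\sum_s\|G_s^{P,Q}\|_F^2\le8\sigma^2\dim Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Truncation changes $PG(z)Q$ by at most $2\eps\|z\|$ in Frobenius norm. Together with Definition \ref{def:sketch} and Fact \ref{fact:basic}, this gives (a) and (b).

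If $z$ is a unit right singular vector with singular value $\lambda>2\eps$, then $\|PG^\circ(z)Q\|_F\ge\lambda-\eps\ge\lambda/2$. Summing over an orthonormal basis of such vectors gives
\[
 \sum_s\|G_s^{P,Q}\|_F^2\le4\sum_s\|G_s^\circ Q\|_F^2\le8\sigma^2\dim Q. \qedhere
\]
\end{proof}

For $c,\zeta\in(0,1]$, let $\hat G=G^{\Id,Q}$ and define
\[
 \Repair(Q;c,\zeta)=\eig_{>(c\zeta/2)^2}\Big(\sum_s\hat G_s\hat G_s^\top\Big).
\]
This also takes time $O(\sigma^3d^3\dim Q)$.

\begin{lemma}[Repair]\label{lem:repair}
Suppose that $\eps\le c\zeta/(10\sigma)$, and let $U=\Repair(Q;c,\zeta)$. Then
\[
 \dim U\le\frac{32\sigma^2}{(c\zeta)^2}\dim Q,
\]
and every $a_i$ with $\|Qa_i\|\ge c$ satisfies $\|U^\perp a_i\|\le\zeta$.
\end{lemma}
\begin{proof}
The dimension bound follows from Lemma \ref{lem:trunc}(c). Let $u=Qa_i/\|Qa_i\|$ and $v=\hat G(z_i)u$. By Cauchy--Schwarz, every vector $w$ satisfies
\[
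 \ip{w,v}^2\le\sum_s(w^\top\hat G_su)^2\le w^\top\Big(\sum_s\hat G_s\hat G_s^\top\Big)w .
\]
Taking $w$ in $U^\perp$ shows that $\|U^\perp v\|\le c\zeta/2$. By Lemma \ref{lem:trunc}(b), $v$ is within distance $5\sigma\eps\le c\zeta/2$ of $\|Qa_i\|\,a_i$. Hence $\|Qa_i\|\cdot\|U^\perp a_i\|\le c\zeta$.
\end{proof}

Every call to $\Repair$ inside $\Split$ and $\Prune$ has $c,\zeta\ge\sigma^{-O(1)}$, with exponents that do not depend on $C_0$. So the hypothesis on $\eps$ holds for all these calls when $C_0$ is large enough.

\subsection{Splitting a subspace}\label{sec:split}

To analyze a Gaussian contraction we need a bound on its variance. We obtain one by setting aside a small part of the space. Let $\Lambda=10^8\sigma^4$. Given a subspace $U$ of dimension $k$, define
\[
 H=\eig_{>\Lambda}\Big(\sum_s(G^{U,U}_s)^2\Big),\qquad
 U'=U\cap H^\perp,\qquad
 F_s=U'G_s^{U,U}U',\qquad
 U^+=\Repair(H;\tfrac1{10},\tfrac1{10}).
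\]
Call a component \emph{regular for $U$} if it is held by $U$ but not by $U^+$.

\begin{lemma}\label{lem:local}
We have $\dim U^+\le k/8$ and $\sum_sF_s^2\preceq\Lambda\,\Id$. If $a_i$ is regular for $U$, then $b=U'a_i$ satisfies $\|b\|^2\ge0.98$ and $\|F(z_i)-bb^\top\|\le5\sigma\eps$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:trunc}(c), $\dim H\le8\sigma^2k/\Lambda$. So $\dim U^+\le32\cdot10^4\sigma^2\dim H\le k/8$. Next, $\sum_sF_s^2\preceq U'\sum_s(G_s^{U,U})^2\,U'\preceq\Lambda\,\Id$. A regular component has $\|Ha_i\|<1/10$ by Lemma \ref{lem:repair}, and so $\|b\|^2=1-\|U^\perp a_i\|^2-\|Ha_i\|^2\ge0.98$. The last claim follows from Lemma \ref{lem:trunc}(b).
\end{proof}

\begin{algorithm}[$\Split$]
\emph{Input:} a subspace $U$ and $L\ge1$. Let $t=20\sqrt{\Lambda\ln(4L)}$. While $U\ne0$:
\begin{enumerate}
\item Compute the family $F$ and the subspace $U^+$.
\item Repeat $\Theta(e^{t^2}\log(\sigma d))$ times: draw a standard Gaussian vector $g$, and output $P=\eig_{>t/2}(F(g))$ if $\dim P\le(\dim U)/L+1$.
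\item Replace $U$ by $U^+$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Lemma \ref{lem:split}]
The dimension of $U$ drops by a factor of at least $8$ in each iteration. One trial takes time $O(\sigma d^3)$ and outputs a subspace of the current $U$. Since $e^{t^2}=(4L)^{400\Lambda}$, the bounds on dimension and time follow.

A component held by the input is regular in some iteration, because the zero subspace holds nothing. Fix such a component $a_i$ and iteration, and let $k'=\dim U$ and $b=U'a_i$. It suffices to show that a trial outputs some $P$ with $\|Pa_i\|\ge1/2$ with probability at least $e^{-t^2}$.

Write $F(g)=\xi F(z_i)+X$, where $\xi=\ip{g,z_i}$. The matrix $X$ is a Gaussian series supported on $U$. It is independent of $\xi$, and $\E X^2\preceq\Lambda\,\Id$. By Fact \ref{fact:conc}(a) with $\theta=t/(4\Lambda)$, the expected number of eigenvalues of $X$ above $t/4$ is at most $k'e^{-t^2/(32\Lambda)}\le k'/(4L)$. Also $\E\|Xb\|^2\le\Lambda$. By Markov's inequality, with probability at least $1/2$ we have both
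\[
 \dim\eig_{>t/4}(X)\le k'/L\qquad\text{and}\qquad\|Xb\|\le2\sqrt\Lambda\le t/10 .
\]
Independently, $\xi\in[t,t+1]$ with probability at least $2e^{-t^2}$.

Suppose that these events occur. By Lemma \ref{lem:local}, $F(g)=\xi bb^\top+X+Y$ with $\|Y\|\le5\sigma\eps(t+1)\le t/10$. Weyl's inequality gives $\dim P\le k'/L+1$, so $P$ is output. Moreover, $\lambda=\xi\|b\|^2\ge0.98t$ satisfies $\|F(g)b-\lambda b\|\le t/5$. The eigenvalues of $F(g)$ on $P^\perp$ are at most $t/2$, so $\|P^\perp b\|\le0.2/0.48<1/2$. As $P\subseteq U'$, we conclude that $\|Pa_i\|^2=\|Pb\|^2\ge0.98-1/4>1/4$.
\end{proof}

\subsection{Pruning a list of subspaces}\label{sec:prune}

The span of the $F_s$ need not be correlated with $a_ia_i^\top$ in Frobenius norm, because the $\gamma_j$ may lie in a space of small dimension. To obtain witnesses, we reshape the tensor $\sum_sF_s\otimes F_s$ and truncate it a second time. This step adapts the preprocessing for dictionary learning in \cite{SS17}. Let $\alpha=1/(4\Lambda)$.

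\begin{lemma}[Witnesses]\label{lem:witness}
Given $U$ of dimension $k$, in time $\sigma^{O(1)}\tO(d^{2+\omega})$ we can compute at most $6\sigma k$ matrices $W_s$, orthonormal in the Frobenius inner product, such that with high probability
\[
 \sum_s(a_i^\top W_sa_i)^2\ge\alpha^2\qquad\text{for every $a_i$ that is regular for $U$.}
\]
\end{lemma}
\begin{proof}
Let $b_j=U'a_j$ and $F^\circ_s=U'G_s^\circ U'$. On the space of matrices $X$ with $X=U'XU'$, consider the self-adjoint maps
\[
 \Phi(X)=\sum_sF_sXF_s,\qquad\Phi^\circ(X)=\sum_sF^\circ_sXF^\circ_s,\qquad S'=\sum_jb_j^{\otimes4}.
\]
We claim that $\Phi$ has few large singular values. First, $S'\succeq0$ has trace at most $\sum_j\|b_j\|^2\le\sigma k$. Second,
\[
 \ip{X,(\Phi^\circ-S')X}=\sum_{i,j}\big(\ip{\gamma_i,\gamma_j}-\delta_{ij}\big)(b_i^\top Xb_j)^2,
\]
and $\sum_{i,j}(b_i^\top Xb_j)^2\le\sigma^2\|X\|_F^2$. Hence $\|\Phi^\circ-S'\|\le\eps\sigma^2$.

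Third, let $Z$ and $Z^\circ$ be the matrices whose columns are the vectorized $F_s$ and $F^\circ_s$. The entries of $\Phi-\Phi^\circ$ are a rearrangement of those of $ZZ^\top-Z^\circ Z^{\circ\top}$. By Lemma \ref{lem:trunc} and Fact \ref{fact:basic},
\[
 \|\Phi-\Phi^\circ\|_F\le\|Z-Z^\circ\|\,\big(\|Z\|_F+\|Z^\circ\|_F\big)\le3\eps(\sqrt8+\sqrt2)\sigma\sqrt k\le13\sigma\eps\sqrt k .
\]
With $p=\lfloor5\sigma k\rfloor$, Weyl's inequality for singular values now gives
\[
 s_{p+k+1}(\Phi)\le s_{p+1}(S')+\|\Phi^\circ-S'\|+s_{k+1}(\Phi-\Phi^\circ)\le\tfrac15+\eps\sigma^2+13\sigma\eps\le\tfrac14 .
\]
By Fact \ref{fact:lowrank}, we can find a projector $\Pi$ of rank at most $p+k\le6\sigma k$ with $\|\Pi^\perp\Phi\|\le1/2$. Forming $ZZ^\top$, and multiplying $\Phi$ by a block of $O(\sigma d)$ vectors, each take time $O(\sigma d^{2+\omega})$. Let the $W_s$ be an orthonormal basis of the range of $\Pi$.

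We have $\|\Phi\|\le\Lambda$, because $|\ip{X,\Phi X}|\le\sum_s\|F_sX\|_F\|XF_s\|_F\le\Lambda\|X\|_F^2$. Let $a_i$ be regular and $b=b_i$. By Lemma \ref{lem:local},
\[
 0.9\le\big(b^\top F(z_i)b\big)^2\le\sum_s(b^\top F_sb)^2=\ip{bb^\top,\Phi(bb^\top)}\le\Lambda\|\Pi(bb^\top)\|_F+\tfrac12 .
\]
So $\|\Pi(bb^\top)\|_F\ge\alpha$. The lemma follows because $a_i^\top W_sa_i=b^\top W_sb$.
\end{proof}

We now fix the remaining parameters, in the following order:
\begin{equation}\label{eq:params}
\begin{gathered}
 c=\frac\alpha4,\qquad\zeta=\frac\alpha{20},\qquad\beta=\frac{32\sigma^2}{(c\zeta)^2},\qquad\kappa=\frac{c^2}{2\beta},\\
 K=\frac{2\cdot10^5\sigma^3}{\kappa\zeta^2},\qquad c'=\frac{\zeta}{\sqrt K},\qquad\beta'=\frac{3200\sigma^2}{(c')^2},\qquad B=\frac{8\sigma\beta'}\kappa .
\end{gathered}
\end{equation}
Each is an absolute constant times a fixed power of $\sigma$.

\begin{algorithm}[$\Prune$]
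\emph{Input:} a list $\cP$ of subspaces. Set $U=\R^d$. While $U\ne0$, perform the following \emph{phase}.
\begin{enumerate}
\item Compute $U^+$ and fresh witnesses $W_s$ for $U$.
\item For each $P_0\in\cP$ in turn, set $P=\Repair(P_0;c,\zeta)$, and repeat the following while $P\ne0$.
\begin{enumerate}
\item If $\sum_s\|PW_sP\|_F^2\ge\kappa\dim P$, then \emph{accept} $P$, replace every $W_s$ by $W_s-PW_sP$, and move on to the next $P_0$.
\item Otherwise let $Q=\eig_{>c^2}\big(\sum_s(PW_sP)^\top(PW_sP)\big)$, and replace $P$ by $\Repair(Q;c,\zeta)$.
\end{enumerate}
\item Let $P_1,P_2,\dots$ be the subspaces accepted in this phase. Let $N$ be the sum of their projectors, and let $V=\eig_{>K}(N)$. For every $\ell$, output $\Repair\big(\range(V^\perp P_\ell);c',\frac1{10}\big)$.
\item Replace $U$ by the span of $U^+$ and $\Repair(V;\zeta,\frac1{10})$.
\end{enumerate}
\end{algorithm}

The next lemma shows that deflation does not lose any component.

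\begin{lemma}\label{lem:survive}
Consider a phase whose initial witnesses satisfy the conclusion of Lemma \ref{lem:witness}. Let $a$ be a component that is regular for $U$, with $\|P_0a\|\ge1/2$ for some $P_0\in\cP$. Then either $\|Va\|\ge\zeta$, or $\|P_\ell V^\perp a\|\ge c'$ for some $\ell$.
\end{lemma}
\begin{proof}
Suppose that neither holds, and let $u=V^\perp a$. Then $\|aa^\top-uu^\top\|_F\le2\zeta$, and
\begin{equation}\label{eq:load}
 \sum_\ell\|P_\ell u\|^4\le(c')^2\,u^\top Nu\le(c')^2K=\zeta^2 .
\end{equation}

We first show that $a$ keeps its witnesses throughout the phase. The maps $\cQ_\ell(X)=P_\ell XP_\ell$ are orthogonal projectors on $\R^{d\times d}$. Let $\cW(X)=(\ip{W_s,X})_s$ for the current witnesses, and let $\cW_0$ be this map at the start of the phase. After $r$ acceptances,
\[
 \cW=\cW_0\cK,\qquad\text{where }\ \cK=\cQ_1^\perp\cQ_2^\perp\cdots\cQ_r^\perp .
\]
Both $\cW_0$ and $\cK$ have norm at most $1$, so $\|\cW\|\le1$. Since $\|\cQ_\ell(uu^\top)\|_F^2=\|P_\ell u\|^4$, Fact \ref{fact:union} and \eqref{eq:load} give $\|\cK(uu^\top)-uu^\top\|_F\le\zeta$. Therefore $\|\cK(aa^\top)-aa^\top\|_F\le5\zeta$, and at all times
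\begin{equation}\label{eq:alive}
 \|\cW(aa^\top)\|\ge\alpha-5\zeta .
\end{equation}

Now follow the inner loop for $P_0$. We claim that $\|P^\perp a\|\le\zeta$ throughout. This holds at the start by Lemma \ref{lem:repair}. Suppose that it holds when step 2(b) is executed, and let $v=Pa$. By \eqref{eq:alive}, $\|\cW(vv^\top)\|\ge\alpha-7\zeta\ge\alpha/2$. Since $Q\subseteq P$, the vector $v'=Q^\perp v$ lies in $P$, and the definition of $Q$ gives
\[
 \|\cW(vv'^\top)\|^2=\sum_s(v^\top PW_sPv')^2\le\sum_s\|PW_sPv'\|^2\le c^2 .
\]
As $\|\cW\|\le1$, it follows that
\[
 \|Qa\|=\|Qv\|\ge\|\cW(v(Qv)^\top)\|\ge\alpha/2-c=c .
\]
By Lemma \ref{lem:repair}, the claim holds for the next value of $P$.

In step 2(b) we have $\dim Q<\kappa\dim P/c^2$, so the new $P$ has dimension at most $\beta\dim Q<\frac12\dim P$. The loop therefore terminates. By the claim, $P$ never becomes zero, so the loop ends by accepting some $P_\ell$ with $\|P_\ell^\perp a\|\le\zeta$. But then $\|P_\ell u\|\ge1-2\zeta>c'$, a contradiction.
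\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prune}]
Consider a phase with $\dim U=k$. The quantity $\sum_s\|W_s\|_F^2$ starts at no more than $6\sigma k$, and it drops by at least $\kappa\dim P$ when $P$ is accepted. Hence
\[
 \tr N=\sum_\ell\dim P_\ell\le\frac{6\sigma k}\kappa,\qquad
 \dim\Repair(V;\zeta,\tfrac1{10})\le\frac{3200\sigma^2}{\zeta^2}\cdot\frac{6\sigma k}{\kappa K}\le\frac k8 .
\]
By Lemma \ref{lem:local}, the next $U$ has dimension at most $k/4$. Summing over the phases, the output has total dimension at most $\frac43\cdot6\sigma\beta'd/\kappa=Bd$. Step 2(b) only decreases dimensions, so each accepted subspace has dimension at most $\beta h$. Each output therefore has dimension at most $\beta\beta'h\le Bh$.

Let $a$ be a component with $\|P_0a\|\ge1/2$ for some $P_0\in\cP$, and consider the last phase in which $U$ holds $a$. The next $U$ does not hold $a$. So $a$ is regular for $U$, and $\|Va\|<\zeta$ by Lemma \ref{lem:repair}. By Lemma \ref{lem:survive}, $\|P_\ell V^\perp a\|\ge c'$ for some $\ell$. Since $\|V^\perp P_\ell\|\le1$, the projection of $a$ onto $\range(V^\perp P_\ell)$ has norm at least $c'$. By Lemma \ref{lem:repair}, the corresponding output holds $a$.

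There are $O(\log d)$ phases. In each, steps 1, 3 and 4 take time $\sigma^{O(1)}\tO(d^{2+\omega})$. One pass through the inner loop takes time $\sigma^{O(1)}d^3\dim P$, and $\dim P$ halves in each pass. This gives the stated running time.
\end{proof}

\subsection{Recovering the components}

\begin{proof}[Proof of Theorem \ref{thm:tensor}]
Let $\eps=\min\{\sigma^{-C_0},\eta/(20\sigma)\}$. For large enough $C$, Lemma \ref{lem:pre} gives a compact $\eps$-sketch. Run Algorithm \ref{alg:main}, and replace each output $U$ by $\Repair(U;\frac12,\eta)$. By Theorem \ref{thm:core} and Lemma \ref{lem:repair}, we obtain at most $Bd$ subspaces of dimension at most $256\sigma^2B/\eta^2$, and each $a_i$ is within distance $\eta$ of one of them. The last step takes time $\sigma^{O(1)}d^4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unique}]
Take an $\eta$-net of the unit sphere in each subspace. Let $f(u)=\sum_j\ip{a_j,u}^4$. By Lemma \ref{lem:pre}, $\hat f(u)=\sum_s(u^\top G_su)^2$ is within $\eta^2$ of $f(u)$, and it can be computed in time $O(\sigma d^3)$. Keep the net points with $\hat f(u)\ge1-19\eta^2$. Each $a_i$ is within distance $3\eta$ of a net point $u$. That point is kept, because $f(u)\ge1-18\eta^2$.

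Conversely, let $u$ be a unit vector and $t_j=\ip{a_j,u}$. By Cauchy--Schwarz,
\[
 f(u)^2\le\Big\|\sum_jt_j^3a_j\Big\|^2\le\sum_jt_j^6+\frac{\eta^2}\sigma\Big(\sum_j|t_j|^3\Big)^2\le f(u)\Big(\max_jt_j^2+\eta^2\Big).
\]
So a kept point has $\max_jt_j^2\ge1-21\eta^2$, and it is within distance $7\eta$ of some $\pm a_j$.
\end{proof}

\section{Learning Overcomplete Dictionaries}

Let $y_s=Ax_s$, for $s\in[m]$, be the samples. We rescale both $y_s$ and $x_s$ by $m^{-1/4}$, keep the same names for the rescaled vectors, and set
\begin{equation}\label{eq:datasketch}
 G_s=y_sy_s^\top,\qquad\gamma_j=(x_{sj}^2)_{s\in[m]},\qquad D_s=\sum_{i\ne j}x_{si}x_{sj}\,a_ia_j^\top .
\end{equation}
Then $G(z)=\sum_j\ip{\gamma_j,z}a_ja_j^\top+D(z)$. We call the samples \emph{$\eps$-good} if these $\gamma_j$ and $D$ satisfy the bounds in Definition \ref{def:sketch}. This is the only property of the samples that we use. We verify it in Section \ref{sec:samples}.

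For nonzero vectors $u,v$, let
\[
 \dist(u,v)=\Big\|\frac{uu^\top}{\|u\|^2}-\frac{vv^\top}{\|v\|^2}\Big\|_F=\sqrt2\,\sin\angle(u,v).
\]
This is a metric on lines, and $\min_\pm\|u\pm v\|\le\dist(u,v)$ for unit vectors. Let $\mu=1/(4B)$ and $\nu=\mu/(10\sqrt\sigma)$.

\begin{algorithm}[Dictionary learning]\label{alg:dict}
\emph{Input:} $\eps$-good samples $y_1,\dots,y_m$.
\begin{enumerate}
\item Use Fact \ref{fact:lowrank} to find a projector $\Pi$ on $\R^m$, of rank at most $\sigma d$, such that $\|G(\Pi^\perp z)\|_F\le2\eps\|z\|$ for all $z$. In a suitable basis, $z\mapsto G(\Pi z)$ is a compact $3\eps$-sketch. Use this sketch in all calls to the procedures of Section \ref{sec:tensor}.
\item Run Algorithm \ref{alg:main}, and choose an orthonormal basis of each output subspace. Call these basis vectors \emph{anchors}.
\item For each anchor $w$:
\begin{enumerate}
\item Let $U$ be the span of $w$ and $\Repair(\R w;\nu,\eta/10)$. Compute $v_s=Uy_s$, and give sample $s$ the weight $\pi_s=\ip{w,y_s}^4$.
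\item Draw $\Theta(\sigma\mu^{-2}\log(\sigma d))$ samples with probabilities proportional to their weights. Skip $w$ if all weights are zero.
\item For each drawn $s$, keep $v_s/\|v_s\|$ if the samples $s'$ with $v_{s'}\ne0$ and $\dist(v_s,v_{s'})\le\eta/2$ have total weight at least $\mu^2/2$.
\end{enumerate}
\end{enumerate}
\emph{Output:} a maximal subset of the kept vectors in which every pair has $\dist>3\eta/2$.
\end{algorithm}

Step 1 is possible because $G^\circ$ has rank at most $n\le\sigma d$.

\begin{theorem}\label{thm:learn}
There is an absolute constant $C_1$ such that the following holds for $\eps\le(\eta/\sigma)^{C_1}$. Given $\eps$-good samples, Algorithm \ref{alg:dict} outputs, with high probability, a set of at most $n$ vectors that is $2\eta$-close to $\{a_1,\dots,a_n\}$.
\end{theorem}

We will derive this from the following analysis of step 3.

\begin{lemma}\label{lem:cluster}
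Under the hypotheses of Theorem \ref{thm:learn}, fix a unit vector $w$ and run step 3 on it. Every kept vector $v$ has $\dist(v,a_j)\le3\eta/4$ for some $j$. With high probability, every $a_i$ with $\ip{w,a_i}^2\ge\mu$ has $\dist(v,a_i)\le\eta/4$ for some kept $v$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
By Theorem \ref{thm:core}, each $a_i$ is held by an output subspace of dimension at most $2B$. So some anchor satisfies $\ip{w,a_i}^2\ge0.99/(2B)\ge\mu$. By Lemma \ref{lem:cluster} and maximality, $a_i$ is within $\eta/4+3\eta/2\le2\eta$ of an output vector. Each output vector is within $3\eta/4$ of a column. No column is this close to two output vectors, so there are at most $n$ of them.
\end{proof}

\subsection{Clustering in a small subspace}

\begin{proof}[Proof of Lemma \ref{lem:cluster}]
Let $q=\dim U$. By Lemma \ref{lem:repair}, $q\le(\sigma/\eta)^{O(1)}$, with an exponent that does not depend on $C_1$. Put $b_j=Ua_j$, so that $\sum_j\|b_j\|^2\le\sigma q$. For each sample $s$, let $\xi_{sj}=x_{sj}^2\|b_j\|^2$, let $j(s)$ be an index maximizing $\xi_{sj}$, and let
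\[
 r_s=\sum_{j\ne j(s)}\xi_{sj}+\|UD_sU\|_F .
\]
By \eqref{eq:datasketch},
\begin{equation}\label{eq:dominant}
 \big\|v_sv_s^\top-x_{sj(s)}^2\,b_{j(s)}b_{j(s)}^\top\big\|_F\le r_s .
\end{equation}
The choice of $j(s)$ implies that $\big(\sum_{j\ne j(s)}\xi_{sj}\big)^2\le\sum_{i\ne j}\xi_{si}\xi_{sj}$. The map $z\mapsto UD(z)U$ has norm at most $\eps$ and rank at most $q^2$. Hence
\[
 \sum_sr_s^2\le2\sum_{i\ne j}\ip{\gamma_i,\gamma_j}\|b_i\|^2\|b_j\|^2+2\eps^2q^2\le4\eps\sigma^2q^2\le\Big(\frac{\eta\mu}{200}\Big)^2,
\]
where the last inequality holds for large enough $C_1$. Since $w\in U$, \eqref{eq:dominant} also gives
\begin{equation}\label{eq:weight}
 \big|\sqrt{\pi_s}-x_{sj(s)}^2\ip{w,a_{j(s)}}^2\big|\le r_s .
\end{equation}

Call $s$ \emph{clean} if $r_s<(\eta/20)\|v_s\|^2$ and $|\ip{w,a_{j(s)}}|\ge\nu$. For a clean sample, \eqref{eq:dominant} gives $\dist(v_s,b_{j(s)})\le\eta/10$, and Lemma \ref{lem:repair} gives $\dist(b_{j(s)},a_{j(s)})\le\sqrt2\,\eta/10$. Thus
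\begin{equation}\label{eq:clean}
 \dist(v_s,a_{j(s)})\le\eta/4\qquad\text{for every clean $s$.}
\end{equation}

The samples that violate the first condition have total weight at most $(20/\eta)^2\sum_sr_s^2\le0.01\mu^2$, because $\pi_s\le\|v_s\|^4$. By \eqref{eq:weight} and the triangle inequality in $\ell_2$, those that violate the second have total weight at most
\[
 \bigg[\Big(\sum_{j:\,|\ip{w,a_j}|<\nu}\|\gamma_j\|^2\ip{w,a_j}^4\Big)^{1/2}+\frac\mu{200}\bigg]^2
 \le\Big(\sqrt{2\sigma}\,\nu+\frac\mu{200}\Big)^2\le0.03\mu^2 .
\]
Any set of samples of weight at least $\mu^2/2$ therefore contains a clean one. By \eqref{eq:clean}, every kept vector is within $\eta/2+\eta/4$ of a column.

Now let $\ip{w,a_i}^2\ge\mu$. If $j(s)\ne i$, then $x_{si}^2\ip{w,a_i}^2\le\xi_{si}\le r_s$. Together with \eqref{eq:weight}, this gives
\[
 \Big(\sum_{s:\,j(s)=i}\pi_s\Big)^{1/2}\ge\|\gamma_i\|\ip{w,a_i}^2-2\Big(\sum_sr_s^2\Big)^{1/2}\ge0.98\mu .
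\]
So the clean samples with $j(s)=i$ have total weight at least $0.9\mu^2$. By \eqref{eq:clean} they are pairwise within $\eta/2$, so any one of them is kept if it is drawn. By \eqref{eq:weight}, the weight of all samples is at most $(\sqrt{2\sigma}+\mu/200)^2\le3\sigma$. Each draw therefore succeeds with probability at least $0.3\mu^2/\sigma$. A union bound over $i$ completes the proof.
\end{proof}

\subsection{Sample complexity and running time}\label{sec:samples}

\begin{lemma}\label{lem:samples}
Let $x$ be $\tau$-nice with $\|x\|^2\le R$, let $\eps\le1/2$, and suppose that $\tau\le\eps^2/(12\sigma^2)$. If $m\ge C_2\,\sigma^2\eps^{-2}R^2\log(\sigma d)$ for a sufficiently large constant $C_2$, then the samples are $\eps$-good with high probability.
\end{lemma}
\begin{proof}
The inner product $\ip{\gamma_i,\gamma_j}$ is an average of $m$ independent copies of $x_i^2x_j^2$. These lie in $[0,R^2]$ and have mean at most $1$, so their variance is at most $R^2$. By Bernstein's inequality and a union bound, all these averages are within $\eps/2$ of their means. Each mean is within $\tau\le\eps/2$ of $\delta_{ij}$.

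It remains to show that $\|\sum_sD_s\otimes D_s\|\le\eps^2$. For a symmetric matrix $X$, let $M=A^\top XA$. Non-square monomials have mean zero, so
\[
 \E\sum_s\ip{D_s,X}^2=\E\Big(\sum_{i\ne j}x_ix_jM_{ij}\Big)^2=2\sum_{i\ne j}\E[x_i^2x_j^2]\,M_{ij}^2\le2\tau\sigma^2\|X\|_F^2\le\frac{\eps^2}6\|X\|_F^2 .
\]
Also $\|D_s\|_F^2\le\sigma^2R^2/m$. By Fact \ref{fact:conc}(b), the desired bound fails with probability at most $d^2\,2^{-\eps^2m/(\sigma^2R^2)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dict}]
Run Algorithm \ref{alg:dict} with accuracy $\eta/2$ and $\eps=(\eta/(2\sigma))^{C_1}$. For large enough $C$, Lemma \ref{lem:samples} applies, and correctness follows from Theorem \ref{thm:learn}.

Step 1 multiplies a $d^2\times m$ matrix and its transpose by $\tO(1)$ blocks of at most $\sigma d$ vectors. Including orthonormalization, this takes time $\sigma^{O(1)}\tO(md^\omega+d^{2+\omega})$. Step 2 is covered by Theorem \ref{thm:core}. There are at most $Bd$ anchors, and each takes time $(\sigma/\eta)^{O(1)}\tO(d^3+md)$ in step 3. Selecting the output greedily takes time $\sigma^{O(1)}\tO(d^3)$.
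\end{proof}

\appendix
\section{Useful Tools}

\begin{fact}[Matrix concentration \cite{Tro12}]\label{fact:conc}
\leavevmode
\begin{enumerate}
\item[(a)] Let $X=\sum_sg_sF_s$, where the $F_s$ are symmetric $k\times k$ matrices and the $g_s$ are independent standard Gaussians. If $\sum_sF_s^2\preceq\Lambda\,\Id$, then $\E\tr e^{\theta X}\le ke^{\theta^2\Lambda/2}$ for all real $\theta$.
\item[(b)] Let $Y_s$ be independent positive semidefinite $N\times N$ matrices with $\|Y_s\|\le b$. If $t\ge6\|\sum_s\E Y_s\|$, then $\Pr[\|\sum_sY_s\|\ge t]\le N2^{-t/b}$.
\end{enumerate}
\end{fact}

\begin{fact}[Randomized subspace iteration {\cite[Sections 9--10]{HMT11}}]\label{fact:lowrank}
Let $M$ be a matrix with at most $N$ rows and columns, let $r\ge1$, and let $0<p<1$. With probability at least $1-p$, one can compute a projector $\Pi$ of rank at most $r$ such that $\|\Pi^\perp M\|\le2s_{r+1}(M)$. The computation consists of $O(\log(N/p))$ multiplications of $M$ or $M^\top$ by a block of $r$ vectors, each followed by an orthonormalization. No spectral gap is required.
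\end{fact}

The last inequality is the one behind the non-commutative union bound of quantum information theory \cite{Sen12}.

\begin{fact}\label{fact:union}
For any orthogonal projectors $\cQ_1,\dots,\cQ_r$ and any vector $x$,
\[
 \|x-\cQ_1^\perp\cdots\cQ_r^\perp x\|^2\le\sum_{\ell=1}^r\|\cQ_\ell x\|^2 .
\]
\end{fact}
\begin{proof}
Let $x'=\cQ_2^\perp\cdots\cQ_r^\perp x$. Then $x-\cQ_1^\perp x'=\cQ_1x+\cQ_1^\perp(x-x')$, and the two terms on the right are orthogonal. So $\|x-\cQ_1^\perp x'\|^2\le\|\cQ_1x\|^2+\|x-x'\|^2$, and the claim follows by induction on $r$.
\end{proof}

\end{document}
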